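# Computational Limits on Estimating Complier Average Causal Effects with Logistic Mixtures of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

In a randomized trial with non-compliance, the Complier Average Causal Effect (CACE) is classically identified through monotonicity and exclusion restriction. Grolleau, Beji, Porcher and Petit showed that a mixture of experts can identify it without either. We determine how much of this gain is accessible in polynomial time, for binary outcomes, logits linear in $d$ covariates, and worst-case covariate distributions. We consider correctly specified trials whose logits and conditioning are bounded by a constant $K$. On these trials, maximum likelihood has error $O_P(\sqrt{d/n})$. Now drop either assumption, suppose $\mathrm{NP}\ne\mathrm{RP}$, and consider trials whose marginal table of allocation, treatment and outcome approaches a given admissible table with a positive first stage. As $d$ and then $K$ grow, the minimax root mean squared error of polynomial-time estimators tends to exactly half the width of the nonparametric bounds. This is the error incurred by discarding the covariates and reporting the midpoint of those bounds. The lower bound holds for a fixed sequence of discrete covariate distributions, even when the law of the observed data is known exactly.

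## 1 Introduction

When some participants in a trial do not take their allocated treatment, a natural target is the average effect among those who would follow either allocation. The Wald ratio identifies this effect if nobody defies the allocation (monotonicity) and the allocation acts only through the treatment (exclusion restriction) (Angrist et al., 1996). If either assumption is dropped, the joint law of allocation, treatment and outcome generally gives only bounds.

Grolleau et al. (2024) recover point identification from covariates. A softmax gating network models the four compliance strata, and expert networks model the outcome within each stratum. They prove identifiability on open covariate sets, derive root-$n$ asymptotics in fixed dimension, and fit the model by Expectation-Maximization (EM). Their analysis does not guarantee that EM finds the right solution, and one would like an algorithm with such a guarantee.

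We show that, in the worst case, no polynomial-time algorithm can guarantee more than the bounds already give. Throughout, outcomes are binary, the logits are linear in the covariates, and the model is correctly specified. We make three contributions.

1. We define *regular* trials, whose logits and global conditioning are bounded by a constant $K$ independent of the dimension. On these trials, maximum likelihood reaches any fixed accuracy with $O(d)$ observations (Theorem 3).
2. We drop either assumption and take any two values within the nonparametric bounds. For a suitable $K$ and suitable discrete covariates, no polynomial-time test separates the two values on regular trials unless $\mathrm{NP}=\mathrm{RP}$. If one-way permutations exist, such tests also fail on average (Theorem 4).
3. We compute the polynomial-time minimax error near every admissible table with a positive first stage. If $\mathrm{NP}\neq\mathrm{RP}$, its limit for large $K$ is half the width of the bounds. If $\mathrm{NP}=\mathrm{RP}$, it is zero, so the complexity assumption is necessary (Theorem 5).

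Section 2 reviews earlier work and Section 3 sets up the model. Section 4 states the results, and Section 5 constructs the hard trials. Section 6 gives a numerical illustration and Section 7 discusses scope. The remaining proofs are in the appendices.

## 2 Related Work

Sharp bounds for the CACE are known without monotonicity (Richardson and Robins, 2010) and without exclusion restriction (Flores and Flores-Lagunes, 2013). Boushehrian et al. (2026) study how many terms sharp instrumental variable bounds require. In our setting the bounds are easy to compute, and the difficulty lies in improving on them. Parametric models with covariates have long been used for that purpose (Hirano et al., 2000; Ding et al., 2011). Such mixture models can be weakly identified (Feller et al., 2019), a problem that our regularity condition excludes.

Hardness results exist for other latent variable problems. Solving mixed linear equations is NP-hard (Yi et al., 2014), as is fitting a coarsely observed Gaussian to inverse-polynomial accuracy (Fotakis et al., 2021). Montanari (2015) shows that recovering parameters from sufficient statistics can be intractable. Blanc et al. (2025) derive tradeoffs between time and samples from NP-hardness. A recent preprint on quantum processes (arXiv:2612.22786) gives a parameter that is identified yet cryptographically hidden.

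In causal inference, the closest result is due to Gu et al. (2025). They prove that finding an invariant linear predictor from population covariances is NP-hard, even when the predictor is identified. Bhattacharya and Sen (2025) give computational barriers under interference. To our knowledge, no earlier result establishes a statistical-computational gap for the CACE or equates the polynomial-time error with a partial identification bound.

Our reduction uses strong probabilistically checkable proofs (Dinur et al., 2019), in the smooth form due to Paradise (2020). We borrow from Friggstad et al. (2019) the idea of combining such proofs with unique satisfiability to obtain hard instances with a stable optimum. Fixing the design and varying only the responses is in the spirit of the universal factor graphs of Feige and Jozeph (2012). The Taylor expansion behind Lemma 7 adapts the identifiability proofs of Grolleau et al. The main new ingredient is Lemma 9, which lets us hide the choice between any two explanations of the same table.

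## 3 Setup

### 3.1 The probability model

We observe independent copies of $(X,Z,T,Y)$, with covariates $X\in\mathbb R^d$ and a binary outcome $Y$. The allocation $Z$ is a fair coin, independent of the covariates, stratum and potential outcomes. Compliers, always-takers, never-takers and defiers carry the subscripts $c,a,n,d$. They take the treatments $T=Z,\,1,\,0,\,1-Z$ respectively.

Let $\sigma(x)=1/(1+e^{-x})$. A vector of logits $\theta=(u,f)\in\mathbb R^p$, normalized by $u_n=0$, specifies
$$\rho_k=\frac{e^{u_k}}{\sum_l e^{u_l}},\qquad Q_{kz}=\sigma(f_{kz}).$$
Here $\rho_k$ is the probability of stratum $k$, and $Q_{kz}$ is the probability that $Y=1$ in that stratum under allocation $z$. Grolleau et al. consider four sets of assumptions. We study the three in which the Wald ratio is not guaranteed to be valid.

- **Model PI** assumes neither monotonicity nor exclusion restriction ($p=11$).
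- **Model ER** assumes only exclusion restriction: $f_{a0}=f_{a1}$ and $f_{n0}=f_{n1}$ ($p=9$).
- **Model MO** assumes only monotonicity: the defier stratum is removed ($p=8$).

Unless stated otherwise, every result applies to each of these three models.

The *table* $F(\theta)\in\mathbb R^8$ lists the probabilities of $(T,Y)=(t,y)$ given $Z=z$. The *cells* $(z,t)=(1,1),(0,0),(0,1),(1,0)$ contain the strata $\{c,a\},\{c,n\},\{d,a\},\{d,n\}$ respectively. We write $\pi_z$ for the probability of $T=1$ given $Z=z$. A table is *admissible* if it lies in $F(\mathbb R^p)$. It has a *positive first stage* if $\pi_1>\pi_0$.

A *trial* consists of a covariate law and a matrix $B\in\mathbb R^{p\times d}$. An individual's logits are $\theta=BX$. As in the identifiability theorems of Grolleau et al., there is no separate intercept. Their principal ignorability assumption holds if the elementary potential outcomes are drawn independently of the stratum given $X$. The *marginal table* of the trial is $\bar F=\mathbb E F(BX)$.

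### 3.2 The CACE estimand and its bounds

With all functions evaluated at $BX$, the CACE is
$$\Delta=\frac{\mathbb E[\rho_c\,(Q_{c1}-Q_{c0})]}{\mathbb E[\rho_c]}.\tag{1}$$
For an admissible table $\tau$, let
$$I(\tau)=\{Q_{c1}(\theta)-Q_{c0}(\theta):F(\theta)=\tau\}.$$
The vector $\theta$ ranges over all strictly positive latent distributions, so $I(\tau)$ involves neither covariates nor functional form. We call it the *nonparametric bounds*.

**Lemma 1.** *The set $I(\tau)$ is an interval of length $|I(\tau)|>0$, and every trial satisfies $\Delta\in I(\bar F)$. If $\tau$ has a positive first stage, then $\operatorname{dist}(\Delta,I(\tau))\to0$ uniformly over trials as $\bar F\to\tau$.*

See Appendix A.1 for the proof.

### 3.3 Regular trials

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $|\cdot|_1$ and $|\cdot|_\infty$ for the entrywise norms.

**Definition 2 (Regularity).** A trial is *$K$-regular* if $|B|_\infty\le1/2$, $|X|_1\le K$ almost surely, and
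$$\mathbb E|B'X-BX|^2\le K\,\mathbb E|F(B'X)-F(BX)|^2\quad\text{whenever }|B'|_\infty\le1.\tag{2}$$

In a regular trial, all stratum and outcome probabilities are bounded away from zero and one. Condition (2) is a global, quantitative form of identifiability, of the kind that ordinary logistic regression with bounded logits enjoys. It implies that the Fisher information lies between two positive multiples of $\mathbb E[XX^\top]\otimes I_p$, with constants depending only on $K$.

## 4 Limits of Inference

Regular trials pose no statistical difficulty. Let $\hat B$ maximize the log-likelihood of $n$ observations over $|B'|_\infty\le1$, up to an additive error of 1. Let $\hat\Delta_{ML}$ be the sample version of (1) evaluated at $\hat B$.

**Theorem 3.** *There is a constant $C=C(K)$ such that, in every $K$-regular trial and for every $t>0$,*
$$\mathbb P\Big(|\hat\Delta_{ML}-\Delta|>t\sqrt{d/n}\Big)\le C/t.$$

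The proof is in Appendix B. The next theorem shows what happens once computation is restricted. Recall that $\mathrm{NP}=\mathrm{RP}$ would mean that satisfiability can be solved in randomized polynomial time.

**Theorem 4.** *Fix an admissible table $\tau$, distinct values $\Delta_0,\Delta_1\in I(\tau)$, and $\varepsilon>0$. There are a constant $K$ and covariate laws $G_N$ on $\mathbb Z^{d_N}$ with the following properties. We have $N\le d_N\le\operatorname{poly}(N)$, and $G_N$ can be listed in time $\operatorname{poly}(N)$. For $b=0,1$, let $\mathcal H_b(N)$ be the set of $K$-regular trials with covariate law $G_N$ such that*
$$|\bar F-\tau|\le\varepsilon,\qquad|\Delta-\Delta_b|\le\varepsilon.$$

*(i) Let $\alpha<\beta$. Suppose a randomized $\operatorname{poly}(N)$-time test has level at most $\alpha$ on $\mathcal H_0(N)$ and power at least $\beta$ on $\mathcal H_1(N)$ for all large $N$. Then $\mathrm{NP}=\mathrm{RP}$.*

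*(ii) Suppose one-way permutations exist. Then, along a sequence of values of $N$, there are priors on $\mathcal H_0(N)$ and $\mathcal H_1(N)$ under which the average rejection probabilities of any polynomial-time test differ by $N^{-\omega(1)}$.*

*Both statements hold even if the test can read the binary expansions of all probabilities in the law of $(X,Z,T,Y)$.*

Call an estimator *efficient* if it is a randomized algorithm that receives $d$, draws observations, and halts in time $\operatorname{poly}(d)$. It may thus use any polynomial sample size. Let $\mathcal T_d(K,\tau,\varepsilon)$ be the set of $K$-regular trials with covariates in $\mathbb Z^d$ and $|\bar F-\tau|\le\varepsilon$. Define
$$R(K,\tau,\varepsilon)=\inf_{\hat\Delta\text{ efficient}}\ \limsup_{d\to\infty}\ \sup_{\mathcal T_d(K,\tau,\varepsilon)}\big\{\mathbb E(\hat\Delta-\Delta)^2\big\}^{1/2},$$
where an empty supremum is zero. By Theorem 3, this risk would vanish if we allowed unlimited time and $d^2$ observations.

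**Theorem 5.** *Let $\tau$ be admissible, with a positive first stage. If $\mathrm{NP}\ne\mathrm{RP}$, then*
$$\lim_{\varepsilon\to0}\ \lim_{K\to\infty}R(K,\tau,\varepsilon)=\frac{|I(\tau)|}{2}.$$
*If $\mathrm{NP}=\mathrm{RP}$, then $R(K,\tau,\varepsilon)=0$ for all $K$ and $\varepsilon$.*

Theorems 4 and 5 are deduced in Appendices A.5 and A.6 from the construction below.

## 5 Construction of the Hard Trials

Let $\varphi$ be a Boolean circuit described by $N$ bits, with $N$ large. If $\varphi$ has exactly one satisfying assignment, let $\operatorname{bit}(\varphi)$ be the first bit of that assignment. We build a regular trial whose observed law can be computed from $\varphi$ and whose CACE reveals $\operatorname{bit}(\varphi)$. Constants hidden in $\lesssim$ never depend on $N$ or $\varphi$.

### 5.1 Step 1: from circuits to stable linear equations

**Lemma 6.** *There is an absolute constant $C_0\geq 1$ with the following property. From $N$ alone, one can compute in time $\operatorname{poly}(N)$ an index set $\mathcal J\ni0$ of size at least $N$, vectors $L_r\in\mathbb Z^{\mathcal J}$, and rational probability weights $(\mu_j)$ and $(\nu_r)$. They satisfy $|L_r|_1\le C_0$, $\mu_0=1/4$, $\min_j\mu_j\ge1/\operatorname{poly}(N)$, and*
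$$\sum_r\nu_r(L_r^\top t)^2\le C_0\sum_j\mu_jt_j^2\qquad\text{for all }t\in\mathbb R^{\mathcal J}.\tag{3}$$
*From $\varphi$, one can compute right-hand sides $\gamma_r\in\{0,1\}$ in polynomial time. If $\varphi$ is uniquely satisfiable, there is $b^*\in\{0,1\}^{\mathcal J}$ with $b_0^*=\operatorname{bit}(\varphi)$ and $L_r^\top b^*=\gamma_r$ for all $r$. Moreover, for all $t\in\mathbb R^{\mathcal J}$,*
$$\sum_j\mu_j(t_j-b^*_j)^2\lesssim\sum_j\mu_j\operatorname{dist}(t_j,\{0,1\})^2+\sum_r\nu_r(L_r^\top t-\gamma_r)^2.\tag{4}$$

See Appendix A.2 for the proof. It remains to enforce the two kinds of constraint on the right of (4) through observed tables.

### 5.2 Step 2: enforcing linear equations

**Lemma 7.** *Let $A\in\mathbb R^{p\times d_0}$ have rank $p$, and let $M\ge|A|_\infty$. There is a finite set $\mathcal X\subset\mathbb Z^{d_0}$ such that*
$$|A'-A|^2\lesssim\sum_{x\in\mathcal X}|F(A'x)-F(Ax)|^2\quad\text{whenever }|A'|_\infty\le M.$$

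See Appendix A.3 for the proof. By appending a linear combination of unknown columns to a fixed matrix of rank $p$, we can force that combination to take a prescribed value.

### 5.3 Step 3: enforcing a hidden binary choice

We next need observations that confine each coefficient to two values without revealing which one is correct. Call a vector or matrix *log-algebraic* if the exponentials of its entries are algebraic numbers. This property serves only to make the tables computable.

**Definition 8 (Switch).** Fix $M$. A log-algebraic vector $g\in\mathbb R^p$ with $|g|_\infty\le M/2$ is a *switch* if there is a finite set $V_g$ of pairs $(v,s)$, with $v$ log-algebraic and $s=\pm1$, such that $F(v+sg)=F(v)$ for each pair and
$$\sum_{i=1}^p\operatorname{dist}(\xi_i,\{0,g_i\})^2\lesssim\sum_{(v,s)\in V_g}|F(v+s\xi)-F(v)|^2\quad\text{whenever }|\xi|_\infty\le M.\tag{5}$$

**Lemma 9.** *Let $\theta_0\ne\theta_1$ be log-algebraic with $F(\theta_0)=F(\theta_1)$, and let $M\ge\max\{4,\,2|\theta_1-\theta_0|_\infty\}$. Then*
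$$\theta_1-\theta_0=\sum_{g\in\Gamma}\kappa_g\,g$$
*for some integers $\kappa_g$ and some set $\Gamma$ of at most two switches.*

See Appendix A.4 for the proof. Under monotonicity, the difference $\theta_1-\theta_0$ is itself a switch. Without monotonicity, we exhibit one explicit switch and show that every log-algebraic vector near it is also a switch.

### 5.4 Final step: assembling the trial

**Proposition 10.** *Let $\theta_0,\theta_1$ be as in Lemma 9, and let $\delta\in(0,1)$ be rational. There are a constant $K$ and covariate laws $G_N$ on $\mathbb Z^{d_N}$, with $d_N\geq N$, that can be listed in time $\operatorname{poly}(N)$. For every uniquely satisfiable $\varphi$ of length $N$, there is a matrix $B$ such that:*

*(i) the trial $(G_N,B)$ is $K$-regular;*

*(ii) $BX=\theta_{\operatorname{bit}(\varphi)}$ with probability at least $1-\delta$;*

*(iii) the tables $F(Bx)$ on the support of $G_N$ belong to a fixed finite set of algebraic vectors, and can be listed from $\varphi$ in polynomial time.*

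*Proof.* Fix an integer $M$ and a set $\Gamma$ as in Lemma 9. Collect $\theta_0$, all vectors $v$ occurring in the sets $V_g$, and the columns of $(\log2)I_p$. Divide them by a large integer and use them as the columns of a matrix $A$. Then $A$ is log-algebraic, has rank $p$, and satisfies $|A|_\infty\le M/2$. Each collected vector $v$ equals $Ax_v$ for an integer vector $x_v$.

Apply Lemma 7, with radius $C_0M$, to each augmented matrix $(A,\gamma g)$ with $\gamma\in\{0,1\}$ and $g\in\Gamma$. Let $\mathcal X$ be the union of the resulting sets. We write its elements as $(x,s)$, where $s$ is the last coordinate. None of these choices depends on $N$.

A candidate coefficient matrix $B'$ consists of a block $A'$ of the same size as $A$, together with one column $\xi_{gj}$ for each $g\in\Gamma$ and $j\in\mathcal J$. The true matrix $B$ has $A'=A$ and $\xi_{gj}=b_j^*g$. We specify the integer covariate vector $X$ through the linear map $B'\mapsto B'X$. There are three types of individual.

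| Type | Probability | $B'X$ | True table |
|---|---|---|---|
| Target | $1-\delta$ | $A'x_{\theta_0}+\sum_g\kappa_g\xi_{g0}$ | $F(\theta_0)$ |
| Switch | $\delta/2$ | $A'x_v+s\,\xi_{gj}$ | $F(v)$ |
| Equation | $\delta/2$ | $A'x+s\sum_jL_{rj}\xi_{gj}$ | $F(Ax+s\gamma_rg)$ |

In the last two rows, $g$ is uniform on $\Gamma$. In the second row, $j\sim\mu$ and $(v,s)$ is uniform on $V_g$. In the third, $r\sim\nu$ and $(x,s)$ is uniform on $\mathcal X$. The draws are otherwise independent, and the covariate law depends only on $N$.

Target individuals have logits $\theta_0+b_0^*(\theta_1-\theta_0)$, which proves (ii). The last column of the table follows from $F(\theta_0)=F(\theta_1)$, Definition 8, and $L_r^\top b^*=\gamma_r$. That column does not involve $b^*$, which proves (iii).

For (i), let $|B'|_\infty\le M$ and put $\mathcal L=\mathbb E|F(B'X)-F(BX)|^2$. Lemma 7, applied to the equation individuals, gives
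$$|A'-A|^2+\sum_{g,r}\nu_r\Big|\sum_jL_{rj}\xi_{gj}-\gamma_rg\Big|^2\lesssim\mathcal L.\tag{6}$$
The map $F$ is Lipschitz on bounded sets. For the switch individuals, we may therefore replace $A'x_v$ by $v$ at a squared cost of $O(|A'-A|^2)$. Then (5) and (6) give
$$\sum_{g,j}\mu_j\sum_i\operatorname{dist}\big((\xi_{gj})_i,\{0,g_i\}\big)^2\lesssim\mathcal L.\tag{7}$$

For each pair $(g,i)$ with $g_i\ne0$, apply (4) to $t_j=(\xi_{gj})_i/g_i$. Coordinates with $g_i=0$ are controlled directly by (7). Hence
$$\mathcal D:=|A'-A|^2+\sum_{g,j}\mu_j|\xi_{gj}-b^*_jg|^2\lesssim\mathcal L.\tag{8}$$
We also have $\mathbb E|B'X-BX|^2\lesssim\mathcal D$. This uses $\mu_0=1/4$ for target individuals and (3) for equation individuals, and it is immediate for switch individuals.

Finally, $|X|_1\lesssim1$ and $|B|_\infty\le M/2$. Replacing $(X,B)$ by $(MX,B/M)$ gives a $K$-regular trial with the same logits. ∎

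**Remark 11 (Open covariate sets).** Grolleau et al. work with an open covariate set containing zero. To obtain one, mix $G_N$ with the uniform law on $\{|x|_1<K+1\}$, giving the latter weight $2^{-N}$. Since $|B'-B|^2\le\operatorname{poly}(N)\,\mathcal D$, inequality (8) shows that the trial remains regular, with a larger constant. As $B$ has rank $p$, the expansion in Appendix A.3 then identifies $B$ among all real matrices. Samples of polynomial size change negligibly in total variation. Theorem 4 therefore carries over to these laws for tests that use samples only.

## 6 Illustration

Suppose a fraction $s\in(0,1/2)$ of each arm departs from its allocation, and the outcome rate is $1/2$ in every cell. If the share of defiers is $t$, then $\rho_a=\rho_n=s-t$ and $\rho_c=1-2s+t$.

Put $e_{kz}=\rho_k(Q_{kz}-1/2)$, so that $|e_{kz}|<\rho_k/2$ and $\Delta=(e_{c1}-e_{c0})/\rho_c$. The table requires the $e_{kz}$ in each cell to sum to zero. In models PI and MO, each $e_{cz}$ therefore ranges freely over $|e_{cz}|<\min(\rho_c,s-t)/2$. Exclusion restriction adds the constraint $|e_{cz}|<t/2$.

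Optimizing over $t$ gives the limiting errors of Theorem 5, assuming $\mathrm{NP}\ne\mathrm{RP}$. The last row is achieved by the Wald estimator.

| Assumptions kept | Polynomial-time error | $s=1/5$ | $s=1/3$ | Error with unlimited time |
|---|---|---|---|---|
| Neither | $\min\{1,s/(1-2s)\}$ | $1/3$ | $1$ | $0$ |
| Monotonicity | $\min\{1,s/(1-2s)\}$ | $1/3$ | $1$ | $0$ |
| Exclusion restriction | $s/(2-3s)$ | $1/7$ | $1/3$ | $0$ |
| Both | $0$ | $0$ | $0$ | $0$ |

As $s\to1/2$, the first three errors tend to 1. In each of these models, Theorem 4 thus gives a constant $K$ for which no polynomial-time test separates $\Delta>0.99$ from $\Delta<-0.99$ on all $K$-regular trials, unless $\mathrm{NP}=\mathrm{RP}$.

## 7 Discussion

On regular trials, a logistic mixture of experts can replace monotonicity and exclusion restriction at a modest statistical cost. If $\mathrm{NP}\ne\mathrm{RP}$, it can replace neither in worst-case polynomial time. The lower bound covers EM with polynomially many iterations and restarts. It also covers any polynomial-time version of the debiased machine learning extension suggested by Grolleau et al. Better estimates of the observed regressions cannot help, because Theorem 4 allows them to be known exactly.

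These results concern growing dimension and specially constructed covariates. In the hard trials, most individuals share one covariate value, and the constant $K$ is not explicit. There is no conflict with the fixed-dimension theory or the simulations of Grolleau et al. We prove nothing about independent or Gaussian covariates, or about continuous outcomes. A polynomial-time guarantee will need assumptions beyond correct specification, positivity, full support and good conditioning. Finding natural assumptions that suffice remains open.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

Define the masses $m_{kzy}=\rho_kQ_{kz}^y(1-Q_{kz})^{1-y}$. They lie in a rational polytope $\mathcal M$ with the following constraints:

- the masses are nonnegative and sum to one for each $z$;
- $\sum_y m_{kzy}$ does not depend on $z$;
- in model ER, $m_{k0y}=m_{k1y}$ for $k=a,n$.

The map $\theta\mapsto m$ is a homeomorphism onto the strictly positive points of $\mathcal M$. The table is linear in $m$ with integer coefficients, and the effect is
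$$\Delta(m)=\frac{m_{c11}-m_{c01}}{m_{c11}+m_{c10}}.$$
Thus $I(\tau)$ is a continuous image of a convex set, and hence an interval.

To see that it has positive length, move a small complier mass from $y=0$ to $y=1$ at $z=1$. Make the opposite move for always-takers. In model ER the latter move also occurs at $z=0$, where we offset it using the defiers. The table is unchanged and the effect increases.

In a trial, $\bar m=\mathbb E\,m(BX)$ is a positive point of $\mathcal M$ with table $\bar F$ and effect $\Delta$. So $\Delta\in I(\bar F)$.

If $\bar F\to\tau$, every limit point $m$ of $\bar m$ has table $\tau$. Its complier share is at least $\pi_1-\pi_0>0$, so $\Delta(\cdot)$ is continuous at $m$. Convex combinations of $m$ with a positive point of table $\tau$ show that $\Delta(m)$ lies in the closure of $I(\tau)$. Compactness of $\mathcal M$ gives the uniform statement. ∎

### A.2 Proof of Lemma 6

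Let $\delta_H$ denote relative Hamming distance. We use the existence of smooth, strong, canonical probabilistically checkable proofs of proximity.

**Theorem (Paradise, 2020).** *Fix an NP relation, and let $W(x)$ be the set of witnesses for an input $x$. There are constants $q$ and $\alpha_0>0$, a map $\Pi$, and a nonadaptive polynomial-time verifier. Given $x$, the verifier uses $O(\log|x|)$ random bits and reads $q$ bits from two strings $w,\psi$ of polynomial length. When $W(x)\neq\emptyset$:*

*(a) it always accepts $(w,\Pi(x,w))$ for $w\in W(x)$;*

*(b) it rejects any pair $(w,\psi)$ with probability at least*
$$\alpha_0\min_{w'\in W(x)}\max\{\delta_H(w,w'),\,\delta_H(\psi,\Pi(x,w'))\};$$

*(c) within each of the two strings, all positions are equally likely to be read.*

Let $\operatorname{Enc}$ be an efficiently constructible binary linear code with message length $N$, block length $N'=O(N)$, and constant relative distance (Justesen, 1972). On input $1^N$, let the witnesses be the strings made of three blocks of length $N'$,
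$$w=\big(\operatorname{Enc}(\varphi'),\ \zeta_1\zeta_1\cdots\zeta_1,\ \zeta0\cdots0\big).$$
Here $\varphi'$ is any circuit of length $N$, and $\zeta$ is any satisfying assignment of $\varphi'$. Apply the theorem to this relation.

*Variables.* There are four groups: one variable $b_0$, the bits of $w$, the bits of $\psi$, and auxiliary variables $b_{\omega s}$. Here $\omega$ ranges over the verifier's random strings, and $s\in\{0,1\}^q$ ranges over the answer patterns it accepts on $\omega$. By (a), each $\omega$ has at least one such pattern. Let $\mu$ give mass $1/4$ to each group, uniformly within the group.

*Equations.* Let $j(\omega,i)$ be the $i$th position read on $\omega$. There are three groups of equations:

1. $\sum_sb_{\omega s}=1$ and $\sum_ss_ib_{\omega s}-b_{j(\omega,i)}=0$, for all $\omega$ and $i\le q$;
2. $w_i=\operatorname{Enc}(\varphi)_i$, for $i\le N'$;
3. $w_{N'+i}-b_0=0$, for $i\le N'$.

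Let $\nu$ give mass $1/3$ to each group, uniformly within the group. Only the right-hand sides in the second group depend on $\varphi$. By (c), the equations containing variable $j$ have total weight $O(\mu_j)$. Since $|L_r|_1$ is bounded, the Cauchy–Schwarz inequality gives (3).

*Stability.* Suppose $\varphi$ is uniquely satisfiable. Then exactly one witness $w^*$ begins with $\operatorname{Enc}(\varphi)$. Let $b^*$ consist of $\operatorname{bit}(\varphi)$, the string $w^*$, its canonical proof, and the indicators of the patterns read. By (a), $b^*$ solves all the equations.

Let a Boolean vector $b$ violate equations of total weight $\eta$. If all equations for $\omega$ hold, the verifier accepts on $\omega$. It therefore rejects with probability $O(\eta)$. By (b), the pair $(w,\psi)$ is within $O(\eta)$ of some witness $w'$ and its canonical proof.

The second and third groups of equations show that the first two blocks of $w'$ are within $O(\eta)$ of $\operatorname{Enc}(\varphi)$ and of $b_0\cdots b_0$. If $\eta$ is below a fixed constant, this forces $w'=w^*$ and $b_0=b_0^*$. The auxiliary variables of $\omega$ are then correct unless one of its equations fails or it reads an incorrect bit. By (c), this happens for a fraction $O(\eta)$ of the strings $\omega$. Hence
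$$\mu\{j:b_j\ne b_j^*\}\lesssim\eta.$$
The same bound is trivial when $\eta$ exceeds the fixed constant.

For real $t$, let $b$ be a nearest Boolean vector. A violated equation has an integer residual, so
$$\eta\le\sum_r\nu_r(L_r^\top b-\gamma_r)^2\le2\sum_r\nu_r(L_r^\top t-\gamma_r)^2+2C_0\sum_j\mu_j(t_j-b_j)^2.$$
Combining the last two displays with the triangle inequality gives (4). ∎

### A.3 Proof of Lemma 7

We use the following observation here and in Appendix A.4.

**Lemma 12.** *Consider a family of smooth maps $\Phi_i$ on a Euclidean space. Suppose their common zeros form a nonempty finite set $\mathcal Z$, and their differentials have no common nonzero null vector at any point of $\mathcal Z$. Then, on any given compact set, some finite subfamily satisfies $\operatorname{dist}(\cdot,\mathcal Z)^2\lesssim\sum_i|\Phi_i|^2$.*

*Proof.* Finitely many of the maps have jointly injective differentials at each point of $\mathcal Z$. Taylor's theorem gives the bound on an open neighborhood of $\mathcal Z$. The rest of the compact set is covered by finitely many of the open sets $\{\Phi_i\ne0\}$. ∎

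It therefore suffices to prove two claims.

- If $F(A'x)=F(Ax)$ for all $x\in\mathbb Z^{d_0}$, then $A'=A$.
- If $DF(Ax)\dot Ax=0$ for all $x\in\mathbb Z^{d_0}$, then $\dot A=0$.

After clearing positive denominators, each hypothesis consists of identities $\sum_iP_i(x)e^{\lambda_i^\top x}=0$, with polynomials $P_i$ and distinct real vectors $\lambda_i$. All the $P_i$ must vanish. Otherwise, choose an integer $x$ at which the $\lambda_i^\top x$ are distinct and no nonzero $P_i$ vanishes. One term then dominates along large multiples of $x$, a contradiction. So each hypothesis holds for all real $x$.

View the rows $u_k,f_{kz}$ of $A$ as linearly independent linear forms in $x$, with $u_n=0$. In model MO, the gate logits are smooth functions of the table, because $\rho_a=\pi_0$ and $\rho_n=1-\pi_1$. In the other models, set
$$\ell_1=\tfrac12(u_c+u_a-u_n-u_d),\quad \ell_0=\tfrac12(u_a+u_d-u_c-u_n),\quad \ell_2=u_a+u_n-u_c-u_d.$$
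These three forms determine the gate logits. Expanding at $x=0$ gives
$$\operatorname{logit}\pi_0=\ell_0+O(|x|^2),\qquad\operatorname{logit}\pi_1=\ell_1+\tfrac14\ell_0\ell_2+O(|x|^3).$$
The linear terms determine $\ell_0$ and $\ell_1$. Since $\ell_0\ne0$, the quadratic term determines $\ell_2$.

In a cell containing strata $k$ and $l$, the outcome rate is
$$\tfrac12+\tfrac18(f_{kz}+f_{lz})+\tfrac1{16}(u_k-u_l)(f_{kz}-f_{lz})+O(|x|^3).$$
The form $u_k-u_l$ is nonzero and already determined, so both experts are determined. A cell with one stratum reveals its expert directly. This proves the first claim.

Under the second hypothesis, all these Taylor coefficients have zero derivative in the direction $\dot A$. Differentiating the same formulas in the same order gives $\dot A=0$. ∎

### A.4 Proof of Lemma 9

**Models PI and ER.** Order the strata as $(c,d,a,n)$, and let $\chi=(1,1,-1,-1)$. Each cell contains one stratum of each sign. Two gates give the same $(\pi_0,\pi_1)$ exactly when they differ by a multiple of $\chi$.

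*An explicit switch.* Let $\vartheta_0$ and $\vartheta_1$ have gates $(1,2,2,2)/7$ and $(2,3,1,1)/7$, and let all their expert logits be zero. They have the same table. Their difference $h=\vartheta_1-\vartheta_0$ has gate part $(\log4,\log3,0,0)$, so $|h|_\infty<2$. Define
$$\Phi_h(\xi)=\big(F(\vartheta_0+\xi)-F(\vartheta_0),\ F(\vartheta_1-\xi)-F(\vartheta_1)\big).$$

Suppose $\Phi_h(\xi)=0$. The gate of $\vartheta_0+\xi$ is $(1+t,2+t,2-t,2-t)/7$ for some $t$. The gate of $\vartheta_1-\xi$ has the same form with some $t'$. The two logit vectors sum to $\vartheta_0+\vartheta_1$, so the entrywise product of their gates is proportional to $(2,6,2,2)$. Hence
$$(1+t)(1+t')=(2-t)(2-t'),\qquad(2+t)(2+t')=3(2-t)(2-t').$$
The first equation gives $t+t'=1$, and the second then gives $tt'=0$. So the gate part of $\xi$ is that of $0$ or of $h$.

The two sets of expert logits are $\xi_{kz}$ and $-\xi_{kz}$. Put $e_{kz}=\sigma(\xi_{kz})-1/2$, which is odd in $\xi_{kz}$, and let $w=(1,2,2,2)$. A cell with $\chi_k=1$ and $\chi_l=-1$ gives
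$$w_ke_{kz}+w_le_{lz}=0,\qquad(w_k+1)e_{kz}+(w_l-1)e_{lz}=0.\tag{9}$$
The determinant is $-(w_k+w_l)\ne0$. Thus the expert part of $\xi$ vanishes, and the zeros of $\Phi_h$ are exactly $0$ and $h$.

At either zero, a null vector of $D\Phi_h$ is annihilated by both $DF(\vartheta_0)$ and $DF(\vartheta_1)$. Its gate part is therefore tangent, at both $t=0$ and $t=1$, to the curve
$$t\mapsto\Big(\log\frac{1+t}{2-t},\ \log\frac{2+t}{2-t},\ 0,\ 0\Big).$$
The two tangents are $(3/2,1,0,0)$ and $(3/2,4/3,0,0)$, so the gate part is zero. The expert part then solves (9) and is also zero. Hence $D\Phi_h$ is injective at both zeros.

*Nearby switches.* Let $g$ be near $h$, with gate entries $g_k$ (where $g_n=0$) and expert entries $g_{kz}$. Put
$$w_k(g)=\frac{\chi_k}{e^{g_k}/2-1},\qquad\text{so that}\qquad \tfrac12 e^{g_k}w_k(g)=w_k(g)+\chi_k.$$
These weights are positive, since $w(h)=(1,2,2,2)$. Let $f_{kz}(g)$ be the root near zero of
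$$\{w_k(g)+\chi_k\}\,\sigma(f+g_{kz})-w_k(g)\,\sigma(f)=\chi_k/2.\tag{10}$$
At $g=h$, the value $f=0$ is a root with derivative $\chi_k/4\ne0$. By the implicit function theorem, $f_{kz}(g)$ exists and is smooth in $g$. In model ER, equation (10) does not depend on $z$ for $k=a,n$, so the restriction is respected.

Let $v(g)$ have gate proportional to $w(g)$ and expert logits $f_{kz}(g)$. Passing from $v(g)$ to $v(g)+g$ changes the weight of stratum $k$ by $\chi_k$, and its weight on $Y=1$ by $\chi_k/2$. These changes cancel in every cell, so $F(v(g)+g)=F(v(g))$. If $g$ is log-algebraic, so is $v(g)$, because (10) is a nontrivial polynomial equation in $e^f$ with algebraic coefficients.

Let $V_g=\{(v(g),1),\,(v(g)+g,-1)\}$, and let $\Phi_g(\xi)$ collect the two differences on the right of (5). This map vanishes at $0$ and $g$. As $g\to h$, it converges to $\Phi_h$ in $C^2$ on compact sets.

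For $g$ close enough to $h$, Taylor's theorem therefore gives $\operatorname{dist}(\xi,\{0,g\})\lesssim|\Phi_g(\xi)|$ within a fixed distance of $\{0,g\}$. On the rest of the cube $|\xi|_\infty\le M$, uniform convergence keeps $|\Phi_g|$ bounded away from zero. Thus (5) holds, and every log-algebraic $g$ near $h$ is a switch, including $h$ itself.

To finish, take $g=h+(\theta_1-\theta_0)/\kappa$ for a large integer $\kappa$. Then $\theta_1-\theta_0=\kappa g-\kappa h$.

**Model MO.** We show that $g=\theta_1-\theta_0$ is a switch. We apply Lemma 12 to the maps $\xi\mapsto F(v+\xi)-F(v)$, indexed by all log-algebraic $v$ with $F(v+g)=F(v)$. This family includes $v=\theta_0$.

The gate logits, $f_{a0}$ and $f_{n1}$ are smooth functions of the table. These coordinates therefore vanish in $g$, in every common zero $\xi$, and in every common null vector. Two mixed cells remain. Their mixing odds $\rho_a/\rho_c$ and $\rho_n/\rho_c$ and their expert logits can be chosen independently, so we may treat each cell separately.

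In one cell, let $(\alpha,\beta)$ and $(\alpha',\beta')$ be the coordinates of $g$ and $\xi$. Let $x,x'$ be the expert logits of $v$, and let $\lambda>0$ be its mixing odds. Put $D_\alpha(x)=\sigma(x+\alpha)-\sigma(x)$. The condition on $v$ and the equation for $\xi$ are respectively
$$D_\alpha(x)+\lambda D_\beta(x')=0,\qquad D_{\alpha'}(x)+\lambda D_{\beta'}(x')=0.$$
Since $\theta_0$ meets the first condition, either $\alpha=\beta=0$ or $\alpha\beta<0$.

If $\alpha=\beta=0$, every rational $\lambda>0$ is allowed. Two distinct values force $\alpha'=\beta'=0$, and they likewise exclude nonzero null vectors.

If $\alpha\beta<0$, all log-algebraic $x,x'$ are allowed, with $\lambda=-D_\alpha(x)/D_\beta(x')$. Hence
$$\frac{D_{\alpha'}(x)}{D_\alpha(x)}=\frac{D_{\beta'}(x')}{D_\beta(x')},$$
and both sides are constant. The limits of the left side at $-\infty$ and $+\infty$ are
$$\frac{e^{\alpha'}-1}{e^\alpha-1}\qquad\text{and}\qquad e^{\alpha-\alpha'}\,\frac{e^{\alpha'}-1}{e^\alpha-1}.$$
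They agree only if $\alpha'\in\{0,\alpha\}$. Similarly, $\beta'\in\{0,\beta\}$.

For a null vector $(\dot\alpha,\dot\beta)$ at such a zero, the same argument shows that $\dot\alpha\,\sigma'(x+\alpha')/D_\alpha(x)$ is constant. Its two limits are $\dot\alpha e^{\alpha'}/(e^\alpha-1)$ and $\dot\alpha e^{\alpha-\alpha'}/(e^\alpha-1)$. Since $\alpha'\ne\alpha/2$, we get $\dot\alpha=0$, and likewise $\dot\beta=0$.

The common zeros thus form a subset of $\prod_i\{0,g_i\}$ containing $0$, and there is no common nonzero null vector at any of them. Lemma 12 gives (5). ∎

### A.5 Proof of Theorem 4

Choose positive points of $\mathcal M$ with table $\tau$ and effects $\Delta_0$ and $\Delta_1$. Equality of two tables is a rational linear condition. We can therefore approximate this pair by distinct positive rational points with a common table. Their logits $\theta_0,\theta_1$ are log-algebraic.

Apply Proposition 10. By its part (ii), the averaged masses $\bar m$ are within $O(\delta)$ of the masses of $\theta_{\operatorname{bit}(\varphi)}$. For a close enough approximation and small enough $\delta$, the trial belongs to $\mathcal H_{\operatorname{bit}(\varphi)}(N)$. By part (iii), we can compute the digits of its observed law from $\varphi$ in polynomial time. We can also simulate observations from that law with exponentially small error.

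*(i)* Run the test repeatedly on fresh simulated data, and compare its rejection frequency with a threshold between $\alpha$ and $\beta$. This computes $\operatorname{bit}(\varphi)$ with error probability at most $2^{-N}$, for every uniquely satisfiable $\varphi$. Short circuits can be padded. Permuting the inputs then recovers the whole satisfying assignment.

Valiant and Vazirani (1986) give a randomized polynomial-time procedure that adds constraints to a satisfiable circuit and leaves exactly one satisfying assignment with inverse-polynomial probability. Apply it repeatedly, attempt to recover an assignment each time, and accept only after checking that the assignment satisfies the circuit. This places satisfiability in RP.

*(ii)* Let $P$ be a one-way permutation, and draw uniform strings $\zeta,r$ of equal length. From $(P(\zeta),r)$, build the circuit that accepts $(b,\zeta')$ exactly when $P(\zeta')=P(\zeta)$ and $b=r^\top\zeta'\bmod2$. It is uniquely satisfiable, and its first bit is $r^\top\zeta\bmod2$. Conditioning on this bit defines the two priors.

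By Goldreich and Levin (1989), no polynomial-time algorithm predicts this bit from $(P(\zeta),r)$ with non-negligible advantage. A test that separated the priors, run on simulated data, would be such an algorithm. ∎

### A.6 Proof of Theorem 5

By Lemma 1, constant estimators near the midpoint of $I(\tau)$ show that the limit is at most $|I(\tau)|/2$.

Suppose $\mathrm{NP}\ne\mathrm{RP}$. Fix $0<\eta<\varepsilon$ and rational values $\Delta_0<\Delta_1$ in $I(\tau)$. Let $K$ be given by Theorem 4 with tolerance $\eta$. Suppose an efficient estimator has root mean squared error at most $r<(\Delta_1-\Delta_0)/2-\eta$ on $\mathcal T_d(K,\tau,\varepsilon)$ for all large $d$. Then $\mathbb E|\hat\Delta-\Delta_b|\le r+\eta$ on $\mathcal H_b(N)$.

Clip $\hat\Delta$ to $[\Delta_0,\Delta_1]$, and reject with probability $(\hat\Delta-\Delta_0)/(\Delta_1-\Delta_0)$. Both error probabilities are at most $(r+\eta)/(\Delta_1-\Delta_0)<1/2$, which contradicts Theorem 4(i). Therefore
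$$R(K,\tau,\varepsilon)\ge(\Delta_1-\Delta_0)/2-\eta.$$
The risk is nondecreasing in $K$. Let $\eta\to0$, and let $\Delta_0,\Delta_1$ approach the endpoints of $I(\tau)$.

Now suppose $\mathrm{NP}=\mathrm{RP}$, and take $n=d^2$. The log-likelihood is $O(n)$-Lipschitz in $|\cdot|_\infty$. Maximizing it to within 1 thus reduces to maximizing a polynomial-time rational approximation over a grid whose points have polynomial bit length. Binary search with an NP oracle does this, so a randomized polynomial-time algorithm does it with probability tending to one. Errors are bounded by 2, so Theorem 3 gives $R=0$. ∎

## Appendix B. Statistical Properties

We prove Theorem 3. Constants depend only on $K$. Write $\|U\|^2=\mathbb E|UX|^2$, and let $\mathbb E_n$ denote the sample mean. All candidates $B'$ satisfy $|B'|_\infty\le1$, so all logits lie in $[-K,K]$.

Let $H_{B'}$ be the log-likelihood of one observation, or $\rho_c$, or $\rho_c(Q_{c1}-Q_{c0})$. Each is a bounded Lipschitz function of $B'X$. The vector contraction inequality of Maurer (2016) states that, for $L$-Lipschitz maps $H_i$, a class of vector-valued functions $\phi$, and independent random signs,
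$$\mathbb E\sup_\phi\sum_i\epsilon_iH_i(\phi(x_i))\le\sqrt2\,L\;\mathbb E\sup_\phi\sum_{i,k}\epsilon_{ik}\phi_k(x_i).$$
Take $\phi(x)=Ux$ with $\|U\|\le r$. After whitening $X$, Cauchy–Schwarz bounds the last expectation, averaged over the covariates, by $r\sqrt{npd}$. Symmetrization then gives
$$\mathbb E\sup_{\|B'-B\|\le r}\big|(\mathbb E_n-\mathbb E)(H_{B'}-H_B)\big|\le Cr\sqrt{d/n}.\tag{11}$$

For the log-likelihood, Pinsker's inequality and (2) give $\mathbb E(H_B-H_{B'})\ge\|B'-B\|^2/(4K)$. Suppose $r/2<\|\hat B-B\|\le r$ and $r^2\ge32K/n$. Then the supremum in (11) is at least
$$\frac{r^2}{16K}-\frac1n\ge\frac{r^2}{32K}.$$
By Markov's inequality, this event has probability at most $C\sqrt{d/n}/r$. Summing over $r=2^jt\sqrt{d/n}$ with $j\ge1$ gives
$$\mathbb P\big(\|\hat B-B\|>t\sqrt{d/n}\big)\le C/t$$
for $t^2\geq 32K$. Enlarging $C$ covers smaller $t$.

For the other two choices of $H$,
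$$|\mathbb E_nH_{\hat B}-\mathbb EH_B|\le\sup_{B'}\big|(\mathbb E_n-\mathbb E)(H_{B'}-H_B)\big|+|(\mathbb E_n-\mathbb E)H_B|+C\|\hat B-B\|.$$
The first two terms have expectation $O(\sqrt{d/n})$, using (11) with $r=2K\sqrt p$. Since $\rho_c\ge e^{-2K}/4$, the tail bound passes to the ratio (1). ∎
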